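\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,microtype}
\usepackage[hidelinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fl}{\operatorname{fl}_\ell}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{^{\mathsf T}}
\title{Relative-Error HOSVD in Mixed Precision via Sketch Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
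Randomized preconditioning turns most of the work in the higher-order singular value decomposition (HOSVD) and the sequentially truncated HOSVD (STHOSVD) into matrix products that can run in a low precision $u_\ell$. Chen and Yang bound the resulting squared reconstruction error by $(1+O(\sqrt{u_\ell}))\bar\tau^2+O(u_\ell)\norm{\mathcal A}_F^2$, where $\bar\tau^2$ is the classical tail energy. They assume that the target singular values lie well above a truncation threshold and that the unfoldings have fewer than $1/u_\ell$ columns. We keep the two leading products in low precision and calibrate their output against a sparse high-precision sketch of distortion $\eta$. Under worst-case rounding, and with neither assumption, the error is at most $\bar\tau+O(\eta)\min\{\bar\tau,u_\ell\norm{\mathcal A}_F\}$. For fixed mode dimension, this order is optimal among all procedures that see a rounded unfolding and an exact oblivious sketch of it. One high-precision update of the target rank per mode improves the squared error to $(1+O(\eta u_\ell))\bar\tau^2$, with no additive term. For the original algorithms in exact arithmetic, we also remove the scale separation hypothesis and determine the best constant in the truncation term.
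\end{abstract}

\section{Introduction}\label{sec:intro}

The truncated HOSVD~\cite{DLMV} and STHOSVD~\cite{VVM} build a Tucker approximation $\widehat{\mathcal A}$ of a tensor $\mathcal A$ from dominant singular subspaces of its unfoldings. Their squared error is at most $\bar\tau^2$, the sum of the tail energies of the unfoldings. For an $n\times M$ unfolding with $M\gg n$, the subspace costs $O(Mn^2)$ operations. We ask how closely this error bound can be kept when those operations have a large unit roundoff $u_\ell$.

Chen and Yang~\cite{CY} precondition each unfolding with a truncated SVD of its sketch and then apply a Gram--Cholesky step, following randomized least squares and Cholesky QR~\cite{RT,Bal}. They call this procedure RP, and its mixed-precision form MP-RP. In exact arithmetic, a threshold $\epsilon$ and a distortion $\eta$ add at most $2r\eta^2\epsilon^2/(1-\eta)$ per mode of target rank $r$, provided that $\epsilon$ is separated from the $r$-th singular value~\cite[Theorem~3.1]{CY}. In mixed precision they prove~\cite[Theorem~3.2]{CY}
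\begin{equation}\label{eq:old}
 \norm{\mathcal A-\widehat{\mathcal A}}_F^2\le\bigl(1+O(\sqrt{u_\ell})\bigr)\bar\tau^2+O(u_\ell)\norm{\mathcal A}_F^2 .
\end{equation}
This needs $Mu_\ell<1$, and the target singular values must exceed a multiple of $\sqrt{u_\ell}$ times the norm of the unfolding.

A stronger benchmark is a backward stable SVD in precision $u_\ell$, such as the QR-based method of~\cite{LFB} or RP under~\cite[Proposition~A.1]{CY}. It gives the error $\bar\tau+O(u_\ell)\norm{\mathcal A}_F$. This is still not a relative guarantee, and we show that no method reading only the rounded data can do better. The usual ways past this limit perform an $O(Mn^2)$ product in high precision~\cite{CMS,GCI}, or repeat the low-precision work several times~\cite{Ozaki,BKMR}.

Can the limit be passed without raising the leading cost? The computed preconditioned matrix is well conditioned, and its range contains the transposed unfolding up to a relative residual $O(u_\ell)$. Only this residual remains unknown, and a sparse sketch measures its effect to relative accuracy $\eta$. We call the resulting procedure calibrated RP (CRP). Its backward error is of the order of the \emph{product} $\eta u_\ell$. A deflated version, D-CRP, first scales the leading singular values down to the size of the tail. Table~\ref{tab:bounds} compares the guarantees.

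\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\toprule
Procedure & High-precision work per mode & Bound on $\norm{\mathcal A-\widehat{\mathcal A}}_F^2$\\
\midrule
MP-RP~\cite{CY} & $O(sn^2)$ & $(1+O(\sqrt{u_\ell}))\bar\tau^2+O(u_\ell)\norm{\mathcal A}_F^2$\\
Stable SVD in precision $u_\ell$ & none & $(\bar\tau+O(u_\ell)\norm{\mathcal A}_F)^2$\\
CRP & $O(Mn+sn^2)$ & $(\bar\tau+O(\eta)\min\{\bar\tau,u_\ell\norm{\mathcal A}_F\})^2$\\
D-CRP & $O(Mnr+sn^2)$ & $(1+O(\eta u_\ell))\bar\tau^2$\\
\bottomrule
\end{tabular}
\caption{All procedures use $O(Mn^2)$ low-precision operations. The sketch has $s$ rows and, in the last two lines, one nonzero per column. The constants in those lines do not depend on $M$ or on the spectrum.}
\label{tab:bounds}
\end{table}

We complement these bounds with two optimality results. First, a procedure that sees a rounded unfolding and $s$ exact rows of an oblivious sketch must lose order $s^{-1/2}\min\{\bar\tau,u_\ell\norm{\mathcal A}_F\}$, which matches CRP for fixed $n$. Second, we find the exact worst-case truncation loss of unmodified RP for every threshold below the target singular value of the sketch.

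Sect.~\ref{sec:prelim} fixes the notation and the rounding model. The tensor theorems are stated in Sect.~\ref{sec:tensor} and reduced to statements about one unfolding. These are proved in Sect.~\ref{sec:exact} for exact arithmetic and in Sect.~\ref{sec:mixed} for mixed precision. Sect.~\ref{sec:conclusions} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Unfoldings and tail energies}

For a matrix $D$, put $\tau_{r+1}^2(D)=\sum_{i>r}\sigma_i^2(D)$. Singular values are padded with zeros, and all projectors are orthogonal. Let $\mathcal A\in\R^{n_1\times\cdots\times n_d}$ have unfoldings $A_j$ and target ranks $1\le r_j\le n_j$, and write
\[
 \bar\tau^2=\sum_{j=1}^d\tau_{r_j+1}^2(A_j).
\]
Orthonormal factors $U_j\in\R^{n_j\times r_j}$ define $\widehat{\mathcal A}=\mathcal A\times_1U_1U_1\T\cdots\times_dU_dU_d\T$. The factor $U_j$ is computed from a matrix $D_j$. In HOSVD, $D_j=A_j$. In STHOSVD, $D_j$ is the mode-$j$ unfolding of $\mathcal A\times_1U_1\T\cdots\times_{j-1}U_{j-1}\T$. In both cases, and for any factors~\cite{DLMV,VVM},
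\begin{equation}\label{eq:modes}
 \norm{\mathcal A-\widehat{\mathcal A}}_F^2\le\sum_{j=1}^d\norm{(I-U_jU_j\T)D_j}_F^2,
 \qquad \sigma_i(D_j)\le\sigma_i(A_j)\ \text{ for all }i,j.
\end{equation}
For a single mode we write $H=D_j\T\in\R^{M\times n}$ and seek its dominant right singular subspace.

\subsection{Subspace embeddings}

A matrix $S\in\R^{s\times M}$ \emph{embeds} a subspace with distortion $\eta$ if every $x$ in it satisfies
\begin{equation}\label{eq:ose}
 (1-\eta)\norm x_2^2\le\norm{Sx}_2^2\le(1+\eta)\norm x_2^2 .
\end{equation}
A random $S$ is an $(\eta,\delta)$-oblivious subspace embedding (OSE) for dimension $m$ if this holds with probability at least $1-\delta$ for each fixed subspace of dimension at most $m$. CountSketch, which has one random sign per column, is such an OSE when $s\ge(m^2+m)/(\delta\eta^2)$~\cite{MM,NN}. With $O(\eta^{-1}\log(m/\delta))$ nonzeros per column, $s=O(\eta^{-2}m\log(m/\delta))$ suffices~\cite{Cohen}.

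\subsection{Rounding model}

We use the deterministic model of~\cite[Sect.~5.2]{CY}. The product $\fl(BC)$ first rounds both inputs to low precision, and there is no overflow or underflow. For inner dimension at most $n$, it satisfies~\cite{Higham}
\begin{equation}\label{eq:round}
 |\fl(BC)-BC|\le\gamma\,|B||C|,\qquad \gamma=\frac{(n+2)u_\ell}{1-(n+2)u_\ell}.
\end{equation}
We assume $(n+2)u_\ell<1$ and
\begin{equation}\label{eq:nu}
 \nu:=n\gamma\le1/10 .
\end{equation}
In single precision this holds for $n\le1290$, whatever the value of $M$. The errors may be biased and correlated. As in~\cite{CY}, high-precision operations and the mode products forming the core are treated as exact.

\section{HOSVDs via Calibrated Preconditioning}\label{sec:tensor}

\subsection{From preconditioned to calibrated recovery}\label{sec:idea}

We recall RP~\cite[Algorithm~4]{CY}. It forms $Y=SH$ and keeps the $t$ singular values of $Y$ above $\epsilon$ in a diagonal matrix $\Sigma_\epsilon$, with right singular vectors $V_\epsilon$. It then computes
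\begin{equation}\label{eq:rp}
 X=HV_\epsilon\Sigma_\epsilon^{-1},\qquad R\T R=X\T X,\qquad B_\epsilon=R\Sigma_\epsilon V_\epsilon\T,
\end{equation}
and returns the leading $r$ right singular vectors of $B_\epsilon$. As in~\cite{CY}, RP is run with $t\ge r$.

When $X$ is computed in low precision, the relation $H\approx X\Sigma_\epsilon V_\epsilon\T$ carries the full rounding error into $B_\epsilon$. We instead regard the computed $X$ as a given design matrix and regress $H$ on it. If $H=XC_*+Z_*$ with $X\T Z_*=0$, then
\begin{equation}\label{eq:regress}
 H\T H=C_*\T(X\T X)C_*+Z_*\T Z_*
\end{equation}
holds exactly, however $X$ was obtained. A sketched least-squares problem estimates $XC_*$ to within $O(\eta)\norm{Z_*}_F$ and $Z_*\T Z_*$ to relative accuracy $\eta$. The gain comes from $\norm{Z_*}_F=O(u_\ell)\norm H_F$. The rounding error in $X\T X$ is reduced by the same factor $\eta$ by recomputing a few random blocks of rows.

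\subsection{CRP-HOSVD and CRP-STHOSVD}

For $j=1,\ldots,d$, we apply CRP (Algorithm~\ref{alg:crp}) to $D_j\T$ with fresh randomness and take its output as $U_j$. If $D_j=0$, any factor will do. The two choices of $D_j$ give CRP-HOSVD and CRP-STHOSVD. The deflated versions use D-CRP (Algorithm~\ref{alg:dcrp}) instead.

\paragraph{Computational cost.}
CRP has the same two leading products as MP-RP, namely $X$ and its Gram matrix, and both stay in low precision. Unlike MP-RP, it applies its sketches in high precision. With CountSketch, the total high-precision work is $O(Mn+n^4/(\delta\eta^2))$. If $M\ge4n^3/\delta$, one may therefore take
\begin{equation}\label{eq:eta}
 \eta=\sqrt{n^3/(\delta M)}
\end{equation}
and keep this work at $O(Mn)$, the cost of reading the unfolding. For shorter unfoldings, the embedding of~\cite{Cohen} with constant $\eta$ gives $O((Mn+n^3)\log(n/\delta))$. D-CRP adds $O(Mnr)$ high-precision operations, the order of one mode product with $U_j\T$.

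\subsection{Error bounds}

For $0<\eta<1$, put $a=1/(1+\eta)$ and $b=1/(1-\eta)$. For $0\le x\le1+\eta$, consider
\begin{equation}\label{eq:psi}
 \psi_x(e)=a+b-2\sqrt{\frac{ab}{1+xe}},\qquad e\ge0 .
\end{equation}
This function is concave and bounded in $e$, positive at $0$, and nondecreasing in $x$. It thus has a unique positive fixed point $\phi_\eta(x)$, which is nondecreasing in $x$, and $e\le\psi_x(e)$ holds exactly when $e\le\phi_\eta(x)$. Substitution gives
\begin{equation}\label{eq:ends}
 \phi_\eta(0)=(\sqrt b-\sqrt a)^2=\eta^2+O(\eta^4),\qquad
 \phi_\eta(1+\eta)=b-a=\frac{2\eta}{1-\eta^2}.
\end{equation}

\begin{theorem}[RP-HOSVD and RP-STHOSVD without scale separation]\label{thm:tensor-rp}
At step $j$, run RP in exact arithmetic with an independent $(\eta,\delta)$-OSE $S_j$ for dimension $n_j$ and any threshold $0\le\epsilon_j<\sigma_{r_j}(S_jD_j\T)$. Let $B_j$ be the small factor in~\eqref{eq:rp} and $x_j=\epsilon_j^2/\sigma_{r_j}^2(B_j)$. With probability at least $1-d\delta$, all $x_j$ are less than $1+\eta$ and
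\begin{equation}\label{eq:tensor-rp}
 \norm{\mathcal A-\widehat{\mathcal A}}_F^2\le\bar\tau^2+\sum_{j=1}^dr_j\phi_\eta(x_j)\epsilon_j^2
 \le\bar\tau^2+\frac{2\eta}{1-\eta^2}\sum_{j=1}^dr_j\epsilon_j^2 .
\end{equation}
\end{theorem}

\begin{proof}
Given the earlier steps, $D_j$ is fixed, so $S_j$ fails to embed $\range(D_j\T)$ with probability at most $\delta$. If no step fails, apply Theorem~\ref{thm:exact} to each $D_j\T$ and sum using~\eqref{eq:modes}.
\end{proof}

Theorem~3.1 of~\cite{CY} covers $x_j\le(1-\eta)/2$ with the constant $2\eta^2/(1-\eta)$. The constant $\phi_\eta(x)$ is attained (Sect.~\ref{sec:exact}), so it is never larger. For small $x$ and $\eta$ it is about half as large.

Our main result concerns mixed precision. When $\sigma_r(D)>\sigma_{r+1}(D)$, define the relative gap
\[
 g_r(D)=\frac{\sigma_r^2(D)-\sigma_{r+1}^2(D)}{\sigma_r^2(D)+\sigma_{r+1}^2(D)}\in(0,1].
\]

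\begin{theorem}[Calibrated mixed-precision HOSVD and STHOSVD]\label{thm:tensor-mp}
Let $0<\eta\le1/2$ and $0<\delta<1$. Put $n=\max_jn_j$ and $r=\max_jr_j$, and assume~\eqref{eq:nu}. For every tensor $\mathcal A$, in either the HOSVD or the STHOSVD framework, each of the following holds with probability at least $1-3d\delta$.
\begin{enumerate}
\item[(i)] With CRP,
\begin{equation}\label{eq:tensor-crp}
 \norm{\mathcal A-\widehat{\mathcal A}}_F\le\bar\tau+\eta\min\bigl\{16\,\bar\tau,\ 50\sqrt d\,\nu\norm{\mathcal A}_F\bigr\}.
\end{equation}
Whenever the gaps $g_j=g_{r_j}(D_j)$ are defined, also
\begin{equation}\label{eq:tensor-gap}
 \norm{\mathcal A-\widehat{\mathcal A}}_F^2\le\bar\tau^2+6\,(25\eta\nu)^2\norm{\mathcal A}_F^2\sum_{j=1}^dg_j^{-1}.
\end{equation}
\item[(ii)] With D-CRP,
\begin{equation}\label{eq:tensor-dcrp}
 \norm{\mathcal A-\widehat{\mathcal A}}_F\le\bigl(1+\eta\min\{16,\ 870\sqrt r\,\nu\}\bigr)\bar\tau .
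\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on the earlier steps and apply Theorem~\ref{thm:crp} for (i), or Theorem~\ref{thm:dcrp} for (ii), to $D_j\T$. Each step fails with probability at most $3\delta$. By~\eqref{eq:modes}, $\tau_{r_j+1}(D_j)\le\tau_{r_j+1}(A_j)$ and $\norm{D_j}_F\le\norm{\mathcal A}_F$. Summing the squared mode errors gives~\eqref{eq:tensor-gap} and~\eqref{eq:tensor-dcrp}. The triangle inequality in $\R^d$ gives~\eqref{eq:tensor-crp}.
\end{proof}

Since $\nu=O(n^2u_\ell)$, bound~\eqref{eq:tensor-dcrp} replaces the factor $1+O(\sqrt{u_\ell})$ in~\eqref{eq:old} by $1+O(\eta u_\ell)$ and removes the additive term. Already without deflation, the squared error is $\bar\tau^2+O(\eta u_\ell)\bar\tau\norm{\mathcal A}_F$, and for fixed gaps it is $\bar\tau^2+O(\eta^2u_\ell^2)\norm{\mathcal A}_F^2$. With the choice~\eqref{eq:eta}, the bound on the loss in a mode of fixed dimension decreases like $M^{-1/2}$, whereas the rounding constants behind~\eqref{eq:old} grow with $M$.

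\section{The Worst-Case Cost of Numerical Truncation}\label{sec:exact}

In this section the arithmetic is exact, and $\widehat P_r$ projects onto the output of RP.

\begin{theorem}\label{thm:exact}
Suppose that $S$ embeds $\range(H)$ with distortion $\eta\in(0,1)$ and that $0\le\epsilon<\sigma_r(Y)$. Then $x=\epsilon^2/\sigma_r^2(B_\epsilon)<1+\eta$ and
\begin{equation}\label{eq:exact}
 \norm{H-H\widehat P_r}_F^2\le\tau_{r+1}^2(H)+\min\bigl\{r\phi_\eta(x),\ (n-t)(b-a)\bigr\}\epsilon^2 .
\end{equation}
\end{theorem}

The two terms in the minimum sharpen Theorem~4.3 and Proposition~4.2 of~\cite{CY}, respectively. Like the proof there, ours dominates a Gram matrix by a block diagonal one. We use a family of such bounds, obtained from the inequality behind the matrix Kantorovich inequality~\cite{MO}.

\begin{lemma}\label{lem:block}
Let $W$ be a symmetric $2\times2$ block matrix with $aI\preceq W\preceq bI$. For every $\kappa>1$,
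\[
 W\preceq\diag\bigl(\kappa W_{11},f(\kappa)I\bigr),\qquad
 f(\kappa)=\frac{\kappa(a+b)-2\sqrt{\kappa ab}}{\kappa-1}>0 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda=W_{22}-W_{21}W_{11}^{-1}W_{12}\succ0$. By the Schur complement criterion, the claim is equivalent to
\[
 f(\kappa)I\succeq W_{22}+\frac{W_{21}W_{11}^{-1}W_{12}}{\kappa-1}=\frac{\kappa W_{22}-\Lambda}{\kappa-1}.
\]
Since $w+ab/w\le a+b$ on $[a,b]$, we have $W+abW^{-1}\preceq(a+b)I$. The lower right block of this inequality is $W_{22}+ab\Lambda^{-1}\preceq(a+b)I$. Hence
\[
 \kappa W_{22}-\Lambda\preceq\kappa(a+b)I-(\kappa ab\Lambda^{-1}+\Lambda)\preceq\bigl(\kappa(a+b)-2\sqrt{\kappa ab}\bigr)I.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $Y\T Y=V\Sigma^2V\T$, where $V=[V_\epsilon,V_\perp]$ is orthogonal and $\Sigma=\diag(\Sigma_\epsilon,\Sigma_\perp)$ with $0\preceq\Sigma_\perp\preceq\epsilon I$. By~\eqref{eq:ose}, $G=V\T H\T HV$ satisfies $a\Sigma^2\preceq G\preceq b\Sigma^2$. Thus $G=\Sigma W\Sigma$ for some $aI\preceq W\preceq bI$. On coordinates where $\Sigma$ vanishes, $G$ vanishes too, and we extend $W$ by the identity.

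Let $\lambda_i$ and $\mu_i$ be the decreasing eigenvalues of $G$ and of its leading $t\times t$ block $G_{11}$. For $i\le t$ we have $\lambda_i\ge\mu_i\ge a\sigma_i^2(Y)>a\epsilon^2$. By~\eqref{eq:rp}, $B_\epsilon\T B_\epsilon=V_\epsilon G_{11}V_\epsilon\T$. Therefore $x=\epsilon^2/\mu_r<1+\eta$ and
\[
 \norm{H-H\widehat P_r}_F^2-\tau_{r+1}^2(H)=\sum_{i=1}^r(\lambda_i-\mu_i).
\]
This is zero if $t=n$, so let $t<n$.

Lemma~\ref{lem:block} gives $G\preceq\diag(\kappa G_{11},f(\kappa)\epsilon^2I)$, and so
\[
 \lambda_i\le\max\{\kappa\mu_i,\ f(\kappa)\epsilon^2\},\qquad i\le t,\quad\kappa>1 .
\]
Fix $i\le r$ with $\kappa_i=\lambda_i/\mu_i>1$. Letting $\kappa$ increase to $\kappa_i$ shows that $\lambda_i\le f(\kappa_i)\epsilon^2$, and in particular $\epsilon>0$. Multiply by $(\kappa_i-1)/(\kappa_i\epsilon^2)$ and set $e_i=(\lambda_i-\mu_i)/\epsilon^2$. Since $\kappa_i=1+e_i\epsilon^2/\mu_i\le1+xe_i$, we obtain
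\[
 e_i\le a+b-2\sqrt{ab/\kappa_i}\le\psi_x(e_i).
\]
Thus $e_i\le\phi_\eta(x)$, which proves the first bound. For the second, $\lambda_i\ge a\sigma_i^2(Y)$ and $G_{22}\preceq b\Sigma_\perp^2$ give
\[
 \sum_{i\le r}(\lambda_i-\mu_i)\le\sum_{i\le t}(\lambda_i-\mu_i)=\tr G_{22}-\sum_{i>t}\lambda_i\le(b-a)\tr\Sigma_\perp^2\le(b-a)(n-t)\epsilon^2.\qedhere
\]
\end{proof}

\paragraph{Sharpness of $\phi_\eta$.}
Fix $0<x<1+\eta$. Put $\phi=\phi_\eta(x)$, $\mu=1/x$, $\kappa=1+x\phi$ and $c=\sqrt{ab/\kappa}$, so that $\phi=a+b-2c$. By~\eqref{eq:ends}, $1<\kappa<b/a$, and hence $a<c<b$. Also $\mu>c$, because
\[
 (\mu-c)(\kappa-1)=\phi-(ab/c-c)=(c-a)(b-c)/c>0 .
\]
Define
\[
 W=\begin{bmatrix}c&\sqrt{(c-a)(b-c)}\\ \sqrt{(c-a)(b-c)}&a+b-c\end{bmatrix},\qquad
 \Sigma=\diag(\sqrt{\mu/c},1),
\]
and take $H=W^{1/2}\Sigma$, $S=W^{-1/2}$ and $\epsilon=1$. The eigenvalues of $W$ are $a$ and $b$, so $S$ has distortion $\eta$. Here $Y=\Sigma$, $t=1$ and $\sigma_1^2(B_\epsilon)=\mu$. The matrix $H\T H$ has trace $\kappa\mu+c$ and determinant $\kappa\mu c$, so its largest eigenvalue is $\kappa\mu=\mu+\phi$. The loss at rank one is exactly $\phi$. A direct sum of $r$ copies attains $r\phi_\eta(x)\epsilon^2$ at rank $r$.

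\section{Mixed-Precision Calibration}\label{sec:mixed}

\subsection{The calibrated algorithm}

Algorithm~\ref{alg:crp} evaluates~\eqref{eq:regress} approximately. Steps not marked as low precision use high precision. It allows $t<r$, since the discarded directions are recovered through $C$ and $Z$.

\begin{algorithm}[htbp]
\caption{Calibrated randomized preconditioning (CRP)}\label{alg:crp}
\begin{algorithmic}[1]
\Require $0\ne H\in\R^{M\times n}$, rank $r$, distortion $0<\eta\le1/2$, and $0<\delta<1$.
\Ensure An orthonormal $n\times r$ factor.
\State Draw a $(1/2,\delta)$-OSE $S_0$ for dimension $n$. Set $Y=S_0H$ and $\epsilon=8\nu\norm Y_F/\sqrt n$.
\State Obtain $V_\epsilon$ and $\Sigma_\epsilon$ from the singular values of $Y$ above $\epsilon$, and set $T=V_\epsilon\Sigma_\epsilon^{-1}$.
\State $X=\fl(HT)$. Split $X$ into $\lceil M/n\rceil$ blocks $X_i$ of at most $n$ rows. \Comment{low precision}
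\State $G_i=\fl(X_i\T X_i)$ for every $i$, mirrored from one triangle. \Comment{low precision}
\State Draw $k=\lceil\eta^{-2}(1+\sqrt{2\ln(1/\delta)})^2\rceil$ independent indices $i_1,\ldots,i_k$ from the distribution $p_i=\norm{X_i}_F^2/\norm X_F^2$.
\State $G=\sum_iG_i+\frac1k\sum_{l=1}^k(X_{i_l}\T X_{i_l}-G_{i_l})/p_{i_l}$. Compute the Cholesky factorization $G=R\T R$.
\State Draw an independent $(\eta,\delta)$-OSE $S$ for dimension $2n$.
\State $C=(SX)^\dagger SH$ and $Z=SH-(SX)C$.
\State \Return the leading $r$ right singular vectors of $B=\begin{bmatrix}RC\\Z\end{bmatrix}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Relation to existing methods.}
The truncated preconditioner and the use of low precision for $X$ and its Gram matrix are from~\cite{CY}. The form of $B\T B$ is that of Anderson's covariance estimator for partly missing observations~\cite{Anderson}, with a sketch in place of the complete observations. The matrix $C$ is a sketch-and-solve solution~\cite{Sarlos}. Line~6 combines blocked summation~\cite{BHM} with a two-level Monte Carlo correction~\cite{Giles}. Multifidelity covariance estimation and proper orthogonal decomposition~\cite{MAPM,AW} also correct many inaccurate samples with a few accurate ones, in order to estimate population quantities. Our contribution is the use of these devices against worst-case rounding errors, together with the bounds below.

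Other mixed-precision methods obtain accuracy at a different price. Carson, Ma, and Shao~\cite{CMS} form the whole Gram matrix in high precision. Garrison, Chen, and Ipsen~\cite{GCI} lower the precision of the sketch, which is the opposite of our assignment. McLaughlin, Holton, and Choi~\cite{MHC} obtain an $M^{-1/2}$ decay for a regularized Gram matrix with bounded rows under stochastic rounding. In their analysis, accumulation errors and the bias of rounding to nearest do not decay. Both are covered here.

\subsection{Backward error and projection error}

\begin{theorem}\label{thm:crp}
Assume~\eqref{eq:nu}. With probability at least $1-3\delta$, Algorithm~\ref{alg:crp} completes and $B\T B=(H+\Delta)\T(H+\Delta)$ for some $\Delta$ with
\begin{equation}\label{eq:backward}
 \norm\Delta_F\le25\eta\nu\norm H_F,\qquad \norm{\Delta v}_2\le1.6\,\eta\norm{Hv}_2\quad\text{for all }v\in\R^n .
\end{equation}
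On this event, the projector $\widehat P_r$ onto the output satisfies
\begin{equation}\label{eq:crp}
 \norm{H-H\widehat P_r}_F\le\tau_{r+1}(H)+\eta\min\{16\,\tau_{r+1}(H),\ 50\,\nu\norm H_F\}.
\end{equation}
If $\sigma_r(H)>\sigma_{r+1}(H)$, then also
\begin{equation}\label{eq:crp-gap}
 \norm{H-H\widehat P_r}_F^2\le\tau_{r+1}^2(H)+6\,(25\eta\nu)^2\norm H_F^2/g_r(H).
\end{equation}
\end{theorem}

The first inequality in~\eqref{eq:backward} is backward stability with $\eta u_\ell$ in the role of the unit roundoff. The second protects singular values that are too small for the first to resolve. The proof uses three lemmas. The first two describe the low-precision products.

\begin{lemma}\label{lem:X}
If~\eqref{eq:nu} holds and $S_0$ embeds $\range(H)$ with distortion $1/2$, then $t\ge1$, $X$ has full column rank, and
\[
 \norm X_F^2\le7n\,\sigma_{\min}^2(X),\qquad \norm{(I-XX^\dagger)H}_F\le14\nu\norm H_F .
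\]
\end{lemma}

\begin{proof}
The embedding gives $\frac12\norm H_F^2\le\norm Y_F^2\le\frac32\norm H_F^2$. Since $8\nu<1$, we have $\sigma_1(Y)\ge\norm Y_F/\sqrt n>\epsilon$, so $t\ge1$. The matrix $S_0HT$ has orthonormal columns, so the singular values of $HT$ lie in $[\sqrt{2/3},\sqrt2]$.

Let $E=X-HT$. By~\eqref{eq:round}, $|E\Sigma_\epsilon|\le\gamma|H||V_\epsilon|$. Therefore
\[
 \norm{E\Sigma_\epsilon}_F\le\gamma\sqrt n\norm H_F=\frac{\nu}{\sqrt n}\norm H_F,\qquad
 \norm E_F\le\frac{\norm{E\Sigma_\epsilon}_F}{\epsilon}\le\frac{\sqrt2}{8}.
\]
It follows that $\sigma_{\min}^2(X)\ge(\sqrt{2/3}-\sqrt2/8)^2>0.4$ and $\norm X_F^2\le2n(9/8)^2<2.6n$. This proves the first inequality.

For the second, put $P_\epsilon=V_\epsilon V_\epsilon\T$. Then
\[
 \norm{H(I-P_\epsilon)}_F^2\le2\norm{Y(I-P_\epsilon)}_F^2\le2n\epsilon^2\le192\nu^2\norm H_F^2 .
\]
The two terms in $H-X\Sigma_\epsilon V_\epsilon\T=H(I-P_\epsilon)-E\Sigma_\epsilon V_\epsilon\T$ have orthogonal row spaces. The squared norm of this matrix is thus at most $193\nu^2\norm H_F^2$, and the least-squares residual is no larger.
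\end{proof}

\begin{lemma}\label{lem:G}
Fix $X$ as in Lemma~\ref{lem:X} and the computed matrices $G_i$. With probability at least $1-\delta$ over the sampled indices,
\begin{equation}\label{eq:G}
 (1-\theta)X\T X\preceq G\preceq(1+\theta)X\T X,\qquad\theta=7\eta\nu\le0.35 .
\end{equation}
\end{lemma}

\begin{proof}
Let $E_i=X_i\T X_i-G_i$ and $L=\gamma\norm X_F^2$. By~\eqref{eq:round}, $\norm{E_i}_F\le\gamma\norm{X_i}_F^2=p_iL$. The matrices $\Xi_l=E_{i_l}/p_{i_l}$ are therefore independent, have mean $\sum_iE_i$, and satisfy $\norm{\Xi_l}_F\le L$. Moreover,
\[
 G-X\T X=\frac1k\sum_{l=1}^k(\Xi_l-\E\Xi_l).
\]
Let $\zeta$ be the Frobenius norm of this matrix. Independence gives $\E\zeta^2\le L^2/k$, and changing one index changes $\zeta$ by at most $2L/k$. The bounded differences inequality~\cite{McD} gives $\Pr(\zeta>\E\zeta+z)\le\exp(-kz^2/(2L^2))$. With probability at least $1-\delta$, then,
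\[
 \zeta\le\frac{L\bigl(1+\sqrt{2\ln(1/\delta)}\bigr)}{\sqrt k}\le\eta L\le7\eta\nu\,\sigma_{\min}^2(X),
\]
which implies~\eqref{eq:G}.
\end{proof}

The third lemma collects elementary perturbation bounds. Part~(b) is the projection-cost argument of~\cite{CEMMP}.

\begin{lemma}\label{lem:perturb}
Let $\widehat P$ project onto $r$ leading right singular vectors of $H+\Delta$. Write $\tau=\tau_{r+1}(H)$ and $\widehat\tau=\norm{H(I-\widehat P)}_F$.
\begin{enumerate}
\item[(a)] $\widehat\tau\le\tau+2\norm\Delta_F$.
\item[(b)] If $\beta\le0.8$ and $\norm{\Delta(I-P)}_F\le\beta\norm{H(I-P)}_F$ for all rank-$r$ projectors $P$, then $\widehat\tau\le(1+10\beta)\tau$.
\item[(c)] If $\sigma_r(H)>\sigma_{r+1}(H)$, then $\widehat\tau^2\le\tau^2+6\norm\Delta_F^2/g_r(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_1,\ldots,v_n$ be right singular vectors of $H$, and let $P_*$ project onto the first $r$. By the choice of $\widehat P$,
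\begin{equation}\label{eq:opt}
 \norm{(H+\Delta)(I-\widehat P)}_F\le\norm{(H+\Delta)(I-P_*)}_F .
\end{equation}
The triangle inequality on both sides gives (a). Under the hypothesis of (b) it gives $(1-\beta)\widehat\tau\le(1+\beta)\tau$, and $(1+\beta)/(1-\beta)\le1+10\beta$.

For (c), put $q_i=v_i\T\widehat Pv_i$, $g=g_r(H)$, and
\[
 s_1=\sum_{i\le r}\sigma_i^2(H)(1-q_i),\qquad s_2=\sum_{i>r}\sigma_i^2(H)q_i .
\]
Then $e:=\widehat\tau^2-\tau^2=s_1-s_2$ and $\norm{H(\widehat P-P_*)}_F^2=s_1+s_2$. Since $\sum_{i\le r}(1-q_i)=\sum_{i>r}q_i$, we have $\sigma_r^2(H)s_2\le\sigma_{r+1}^2(H)s_1$, and hence $s_1+s_2\le e/g$. Squaring and expanding~\eqref{eq:opt} gives
\[
 e\le2\tr\bigl(\Delta\T H(\widehat P-P_*)\bigr)+\tr\bigl(\Delta\T\Delta(\widehat P-P_*)\bigr)\le2\norm\Delta_F\sqrt{e/g}+\norm\Delta_F^2 .
\]
As $g\le1$, this yields $\sqrt e\le(1+\sqrt2)\norm\Delta_F/\sqrt g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crp}]
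We work on three events: $S_0$ embeds $\range(H)$ with distortion $1/2$, \eqref{eq:G} holds, and $S$ embeds $\range([X,H])$ with distortion $\eta$. The last space has dimension at most $2n$ and is fixed before $S$ is drawn. The three events hold together with probability at least $1-3\delta$. On them $G\succ0$, so the Cholesky factor exists.

We first express $B\T B$ in orthonormal coordinates. Let $X=Q_1R_0$ be a thin QR factorization. Extend $Q_1$ to an orthonormal basis $Q=[Q_1,Q_2]$ of $\range([X,H])$, where $Q_2$ may be empty. Write $H=Q_1H_1+Q_2H_2$. By Lemma~\ref{lem:X},
\begin{equation}\label{eq:H2}
 \norm{H_2}_F\le14\nu\norm H_F .
\end{equation}
Partition $N=Q\T S\T SQ$ accordingly and define
\[
 K=N_{11}^{-1}N_{12},\qquad\Lambda=N_{22}-N_{21}N_{11}^{-1}N_{12},\qquad\Gamma=R_0^{-\mathsf T}GR_0^{-1}.
\]
Since $(SX)^\dagger=R_0^{-1}N_{11}^{-1}(SQ_1)\T$, we have
\[
 R_0C=H_1+KH_2,\qquad Z=S(Q_2-Q_1K)H_2,\qquad Z\T Z=H_2\T\Lambda H_2 .
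\]
Consequently
\[
 B\T B=(H_1+KH_2)\T\Gamma(H_1+KH_2)+H_2\T\Lambda H_2 .
\]
This is the Gram matrix of $Q_1\Gamma^{1/2}(H_1+KH_2)+Q_2\Lambda^{1/2}H_2=H+\Delta$, where
\begin{equation}\label{eq:Delta}
 \Delta=Q_1(\Gamma^{1/2}-I)H_1+JH_2,\qquad J=Q_1\Gamma^{1/2}K+Q_2(\Lambda^{1/2}-I).
\end{equation}
In~\eqref{eq:Delta}, the distortion of $S$ acts only on the small residual $H_2$.

We next bound the coefficients. The spectrum of $N$ lies in $[1-\eta,1+\eta]$. So does that of $\Lambda$, because $\Lambda^{-1}$ is a principal block of $N^{-1}$. By~\eqref{eq:G}, the spectrum of $\Gamma$ lies in $[1-\theta,1+\theta]$. Thus
\[
 \norm{\Lambda^{1/2}-I}_2\le\frac{\eta}{1+\sqrt{1-\eta}}\le0.6\eta,\qquad
 \norm{\Gamma^{1/2}-I}_2\le\frac{\theta}{1+\sqrt{1-\theta}}\le4\eta\nu .
\]
The upper left block of $(N-I)^2\preceq\eta^2I$ gives $N_{12}N_{21}\preceq\eta^2I-(N_{11}-I)^2$. For $y>0$,
\[
 \frac{\eta^2}{1-\eta^2}-\frac{\eta^2-(y-1)^2}{y^2}=\frac{(y-1+\eta^2)^2}{(1-\eta^2)y^2}\ge0 .
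\]
Applying this to the eigenvalues of $N_{11}$ shows that $\norm K_2^2\le\eta^2/(1-\eta^2)\le4\eta^2/3$. Since $Q_1\T Q_2=0$,
\[
 \norm J_2^2\le1.35\cdot\tfrac43\eta^2+0.36\eta^2<(1.5\eta)^2 .
\]
Now~\eqref{eq:H2} and~\eqref{eq:Delta} give $\norm\Delta_F\le(4+1.5\cdot14)\eta\nu\norm H_F=25\eta\nu\norm H_F$. For any $v$, condition~\eqref{eq:nu} and the Cauchy--Schwarz inequality give
\[
 \norm{\Delta v}_2\le0.4\eta\norm{H_1v}_2+1.5\eta\norm{H_2v}_2\le1.6\eta\norm{Hv}_2 .
\]
This proves~\eqref{eq:backward}. Finally, $B$ and $H+\Delta$ have the same right singular vectors. Lemma~\ref{lem:perturb} with $\beta=1.6\eta$ gives~\eqref{eq:crp} and~\eqref{eq:crp-gap}.
\end{proof}

\subsection{Dealing with large singular values}

The rounding term in~\eqref{eq:crp} scales with $\norm H_F$, which the leading singular values may dominate. Algorithm~\ref{alg:dcrp} flattens them before anything is rounded. Low-rank flattening of this kind is familiar from Nystr\"om preconditioning~\cite{FTU}.

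\begin{algorithm}[htbp]
\caption{Deflated CRP (D-CRP)}\label{alg:dcrp}
\begin{algorithmic}[1]
\Require As in Algorithm~\ref{alg:crp}.
\State Draw $S_0$ as in Algorithm~\ref{alg:crp}. Compute $Y=S_0H$, its leading $r$ right singular vectors $V_r$, and $\rho=\tau_{r+1}(Y)$. If $\rho=0$, return $V_r$.
\State Set $\Omega=\diag(\max\{1,\sigma_i(Y)/\rho\})_{i=1}^r$ and $F=I+V_r(\Omega-I)V_r\T$.
\State $H'=HF^{-1}=H-(HV_r)(I-\Omega^{-1})V_r\T$. \Comment{$O(Mnr)$, high precision}
\State Run Algorithm~\ref{alg:crp} on $H'$ with the same $S_0$, and let $B'$ be its small factor.
\State \Return the leading $r$ right singular vectors of $B=B'F$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dcrp}
Assume~\eqref{eq:nu}. With probability at least $1-3\delta$, the projector onto the output of Algorithm~\ref{alg:dcrp} satisfies
\[
 \norm{H-H\widehat P_r}_F\le\bigl(1+\eta\min\{16,\ 870\sqrt r\,\nu\}\bigr)\tau_{r+1}(H).
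\]
\end{theorem}

\begin{proof}
Suppose that $S_0$ embeds $\range(H)$. If $\rho=0$, then $H$ and $Y$ have the same row space, of dimension at most $r$, and the error is zero. Let $\rho>0$.

The proof of Theorem~\ref{thm:crp} uses $S_0$ only through its embedding property. Since $\range(H')=\range(H)$, that proof applies to $H'$ with the same total failure probability. Let $\Delta'$ be the resulting backward error. Then $B\T B=(H+\Delta)\T(H+\Delta)$ with $\Delta=\Delta'F$, and
\begin{equation}\label{eq:d1}
 \norm{\Delta v}_2\le1.6\eta\norm{H'Fv}_2=1.6\eta\norm{Hv}_2 .
\end{equation}

Multiplying $Y$ by $F^{-1}$ caps its first $r$ singular values at $\rho$ and leaves the others unchanged. Hence
\[
 \norm{H'}_F^2\le2\norm{YF^{-1}}_F^2\le2(r+1)\rho^2\le4r\rho^2,\qquad\norm{\Delta'}_F\le50\sqrt r\,\eta\nu\rho .
\]
In the right singular basis of $Y$ one also sees that $\rho^2F^2\preceq\rho^2I+Y\T Y$. Every rank-$r$ projector $P$ has $\norm{Y(I-P)}_F\ge\rho$, so
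\[
 \rho^2\norm{F(I-P)}_2^2\le\rho^2+\norm{Y(I-P)}_2^2\le2\norm{Y(I-P)}_F^2\le3\norm{H(I-P)}_F^2 .
\]
Since $50\sqrt3<87$, we conclude that
\begin{equation}\label{eq:d2}
 \norm{\Delta(I-P)}_F\le\norm{\Delta'}_F\norm{F(I-P)}_2\le87\sqrt r\,\eta\nu\norm{H(I-P)}_F .
\end{equation}
By~\eqref{eq:d1} and~\eqref{eq:d2}, Lemma~\ref{lem:perturb}(b) applies with $\beta=\eta\min\{1.6,87\sqrt r\,\nu\}$.
\end{proof}

\subsection{A matching lower bound}

Let $\fl(H)$ denote $H$ rounded entrywise to nearest in a binary format with $u_\ell\le1/4$. An \emph{$s$-sketch procedure} draws $S\in\R^{s\times M}$ independently of $H$. It receives $\fl(H)$ and the exact product $SH$, and returns a rank-$r$ projector. It may use randomness and unlimited exact computation. CRP is such a procedure, with $S_0$ and $S$ stacked. For a given threshold, MP-RP is a $0$-sketch procedure whatever its sketch size, because it uses $H$ only after rounding.

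\begin{theorem}\label{thm:lower}
Let $n\ge4$, $r=2$, $s\ge0$, and $M=4m$ with $m\ge10^4(s+1)$. Let $\sigma\le1/4$ be a power of two different from $u_\ell$. For every $s$-sketch procedure there is an $H\in\R^{M\times n}$ with $\sigma/5\le\tau_3(H)/\norm H_F\le\sigma$ on which, with probability at least $1/4$, the output $P$ satisfies
\begin{equation}\label{eq:lower}
 \norm{H-HP}_F\ge\tau_3(H)+\frac{\min\{\tau_3(H),\ u_\ell\norm H_F\}}{1100\sqrt{s+1}} .
\end{equation}
\end{theorem}

For fixed $n$ and $\delta$, CountSketch gives $\eta=O(s^{-1/2})$. Thus~\eqref{eq:crp} has the optimal order jointly in $s$, $u_\ell$ and the relative size of the tail. If $A_1=H\T$ and the other modes are not truncated, the left side of~\eqref{eq:lower} is the tensor reconstruction error. The case $s=0$ shows that no analysis of MP-RP itself can give Theorem~\ref{thm:tensor-mp}. The general case shows that a bound like~\eqref{eq:tensor-dcrp} needs some further access to $H$, such as the update in D-CRP.

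\begin{proof}
We use Le Cam's method~\cite[Chapter~2]{Tsy}. The order of two singular values will depend on a sign that rounding erases and that the sketch cannot reliably reveal.

\emph{Construction.} Let $w_0=(1,1,1,1)\T$, $w_1=(1,-1,1,-1)\T$ and $w_2=(1,1,-1,-1)\T$, padded with zeros. Put
\[
 \alpha=\tfrac14\min\{\sigma,u_\ell\},\qquad h=\frac1{13\sqrt{s+1}} .
\]
Let $\xi,\chi_1,\ldots,\chi_m$ be uniform signs, and let $e_1,\ldots,e_m$ have density $\cos^2(\pi e/2)$ on $[-1,1]$, all independent. Define
\[
 x_i=\sigma\chi_i+\alpha(e_i+\xi h\chi_i),\qquad y=\bigl(\sigma^2+\alpha^2(h^2+\E e_1^2)\bigr)^{1/2}.
\]
Both $|x_i|$ and the deterministic number $y$ lie in $[\sigma/2,3\sigma/2]$. For each $i$, give $H$ the four rows $(\frac32w_0\pm x_iw_1)\T$ and $(\frac32w_0\pm yw_2)\T$. The cross terms cancel in $H\T H$. Its nonzero eigenvalues, with unit eigenvectors $w_0/2,w_1/2,w_2/2$, are
\[
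 \lambda_0=36m,\qquad\lambda_1=8\sum_ix_i^2,\qquad\lambda_2=8my^2 .
\]
Here $\lambda_1,\lambda_2\in[2m\sigma^2,18m\sigma^2]$. With $\tau=\tau_3(H)$, it follows that
\begin{equation}\label{eq:sizes}
 2m\sigma^2\le\tau^2\le18m\sigma^2,\qquad6\sqrt m\le\norm H_F\le6.2\sqrt m .
\end{equation}
This gives the stated range of $\tau/\norm H_F$.

\emph{The sign determines the order.} Given $\xi$, the variables $x_i^2=(\sigma+\alpha\xi h+\alpha\chi_ie_i)^2$ are independent with mean $y^2+2\xi\sigma\alpha h$. Each ranges over an interval of length at most $5\alpha\sigma$, so its variance is at most $25\alpha^2\sigma^2/4$. By Chebyshev's inequality,
\begin{equation}\label{eq:order}
 \xi(\lambda_1-\lambda_2)\ge8m\sigma\alpha h
\end{equation}
fails with probability at most $25/(4mh^2)\le1/8$.

\emph{The sign is hidden.} The floating-point numbers in $[1,2)$ have spacing $2u_\ell$. If $\sigma\ge2u_\ell$, then $\frac32\pm\sigma\chi_i$ is representable, and $\frac32\pm x_i$ rounds to it because $|x_i-\sigma\chi_i|\le u_\ell/2$. If $\sigma\le u_\ell/2$, then $|x_i|\le3u_\ell/4$ and $\frac32\pm x_i$ rounds to $\frac32$. In both cases $\fl(H)$ is determined by $\chi$.

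Next, $SH=SH_0+(S'x)w_1\T$, where $H_0$ is deterministic and $S'\in\R^{s\times m}$ depends only on $S$. Let $\Pi$ project onto the row space of $S'$, and put $z=h\Pi\chi$. Then
\[
 S'x=\sigma S'\chi+\alpha S'(e+\xi z).
\]
Given $S$ and $\chi$, everything the procedure sees is therefore a function of $e+\xi z$.

The square root $\varphi$ of the density of $e_i$, extended by zero, is absolutely continuous with $\norm{\varphi'}_{L^2}=\pi/2$. Hence $\norm{\varphi(\cdot-z_i)-\varphi(\cdot+z_i)}_{L^2}\le\pi|z_i|$. The Hellinger distance $\norm{\sqrt p-\sqrt q}_{L^2}$ between densities bounds their total variation distance, and its square is subadditive over products. The laws of $e+z$ and $e-z$ are thus within total variation distance $\pi\norm z_2$. Since $S$ is independent of $\chi$, we have $\E\norm z_2^2\le h^2s$. So every guess of $\xi$ from the data is wrong with probability at least
\[
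 \tfrac12(1-\pi\E\norm z_2)\ge\tfrac12(1-\pi/13)>3/8 .
\]

\emph{A wrong guess is costly.} Let $q_j=w_j\T Pw_j/4\in[0,1]$, so that $q_0+q_1+q_2\le2$. Guess $\xi=1$ if $q_1>q_2$, and $\xi=-1$ otherwise. With probability at least $1/4$, the guess is wrong and~\eqref{eq:order} holds. On this event we may relabel the indices $1$ and $2$ so that $\lambda_1-\lambda_2\ge8m\sigma\alpha h$ and $q_1\le q_2$. Then
\begin{align*}
 \norm{H-HP}_F^2-\tau^2&=\lambda_0(1-q_0)+\lambda_1(1-q_1)-\lambda_2q_2\\
 &\ge(\lambda_1-\lambda_2)(2-q_0-q_1)\ge4m\sigma\alpha h .
\end{align*}
The last step uses $2-q_0-q_1\ge\max\{1-q_1,q_2\}\ge1/2$. By~\eqref{eq:sizes}, $4m\sigma\alpha h\le\tau^2$ and $\sqrt m\,\alpha\ge\min\{\tau,u_\ell\norm H_F\}/25$. Therefore
\[
 \norm{H-HP}_F-\tau\ge\frac{4m\sigma\alpha h}{3\tau}\ge0.3\sqrt m\,\alpha h\ge\frac{\min\{\tau,u_\ell\norm H_F\}}{1100\sqrt{s+1}} .
\]
This holds with probability at least $1/4$ over $H$ and the procedure together. Hence it holds with probability at least $1/4$ for some fixed $H$.
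\end{proof}

\section{Conclusions}\label{sec:conclusions}

A sparse high-precision sketch can correct the low-precision products in randomized preconditioned HOSVD and STHOSVD. The backward error then scales with the product of the distortion and the unit roundoff, and no condition on the spectrum or on the long dimension is needed. With a deflation of the target rank, the squared reconstruction error is at most $1+O(\eta u_\ell)$ times the classical tail energy. In exact arithmetic, $\phi_\eta$ is the best constant for the truncation loss of the original method.

The mixed-precision bounds treat high precision as exact, so they describe an implementation only down to the high-precision rounding level. Theorem~\ref{thm:lower} establishes optimality for fixed mode dimension, and we do not claim that the factor $n^2$ in $\nu$ is necessary. Our cost comparisons are operation counts; we have not measured running times.

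\begin{thebibliography}{99}\small
\bibitem{Anderson} T.~W. Anderson, Maximum likelihood estimates for a multivariate normal distribution when some observations are missing, \emph{J. Amer. Statist. Assoc.} 52 (1957), 200--203.
\bibitem{AW} N.~Aretz and K.~Willcox, Multifidelity proper orthogonal decomposition, arXiv:2605.29213, 2026.
\bibitem{BKMR} M.~Baboulin, O.~Kaya, T.~Mary, and M.~Robeyns, Mixed precision iterative refinement for low-rank matrix and tensor approximations, HAL preprint hal-04115337, 2023.
\bibitem{Bal} O.~Balabanov, Randomized Cholesky QR factorizations, arXiv:2210.09953, 2022.
\bibitem{BHM} P.~Blanchard, N.~J. Higham, and T.~Mary, A class of fast and accurate summation algorithms, \emph{SIAM J. Sci. Comput.} 42 (2020), A1541--A1557.
\bibitem{CMS} E.~Carson, Y.~Ma, and M.~Shao, Mixed precision thin SVD algorithms based on the Gram matrix, arXiv:2603.11953, 2026.
\bibitem{CY} Y.~Chen and Y.~Yang, Fast HOSVD via randomized preconditioning and mixed precision, arXiv:2611.21049, 2026.
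\bibitem{Cohen} M.~B. Cohen, Nearly tight oblivious subspace embeddings by trace inequalities, in \emph{Proc. SODA}, 2016.
\bibitem{CEMMP} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu, Dimensionality reduction for $k$-means clustering and low rank approximation, in \emph{Proc. STOC}, 2015.
\bibitem{DLMV} L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle, A multilinear singular value decomposition, \emph{SIAM J. Matrix Anal. Appl.} 21 (2000), 1253--1278.
\bibitem{FTU} Z.~Frangella, J.~A. Tropp, and M.~Udell, Randomized Nystr\"om preconditioning, \emph{SIAM J. Matrix Anal. Appl.} 44 (2023), 718--752.
\bibitem{GCI} J.~E. Garrison, C.~Chen, and I.~C.~F. Ipsen, Numerically stable Cholesky-QR on GPU via mixed-precision randomized preconditioning, arXiv:2606.18411, 2026.
\bibitem{Giles} M.~B. Giles, Multilevel Monte Carlo methods, \emph{Acta Numer.} 24 (2015), 259--328.
\bibitem{Higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.
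\bibitem{LFB} Z.~Li, Q.~Fang, and G.~Ballard, Parallel Tucker decomposition with numerically accurate SVD, in \emph{Proc. ICPP}, 2021.
\bibitem{MO} A.~W. Marshall and I.~Olkin, Matrix versions of the Cauchy and Kantorovich inequalities, \emph{Aequationes Math.} 40 (1990), 89--93.
\bibitem{MAPM} A.~Maurais, T.~Alsup, B.~Peherstorfer, and Y.~Marzouk, Multifidelity covariance estimation via regression on the manifold of symmetric positive definite matrices, arXiv:2307.12438, 2023.
\bibitem{McD} C.~McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.
\bibitem{MHC} J.~McLaughlin, W.~Holton, and J.~W. Choi, Very low-precision preconditioners for least squares on GPUs, arXiv:2612.12467, 2026.
\bibitem{MM} X.~Meng and M.~W. Mahoney, Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression, in \emph{Proc. STOC}, 2013.
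\bibitem{NN} J.~Nelson and H.~L. Nguyen, OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings, in \emph{Proc. FOCS}, 2013.
\bibitem{Ozaki} K.~Ozaki, T.~Ogita, S.~Oishi, and S.~M. Rump, Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications, \emph{Numer. Algorithms} 59 (2012), 95--118.
\bibitem{RT} V.~Rokhlin and M.~Tygert, A fast randomized algorithm for overdetermined linear least-squares regression, \emph{Proc. Natl. Acad. Sci. USA} 105 (2008), 13212--13217.
\bibitem{Sarlos} T.~Sarl\'os, Improved approximation algorithms for large matrices via random projections, in \emph{Proc. FOCS}, 2006.
\bibitem{Tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{VVM} N.~Vannieuwenhoven, R.~Vandebril, and K.~Meerbergen, A new truncation strategy for the higher-order singular value decomposition, \emph{SIAM J. Sci. Comput.} 34 (2012), A1027--A1052.
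\end{thebibliography}

\end{document}
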